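\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\CAL}{\textnormal{\textsc{Cal}}}
\newcommand{\smooth}{\textnormal{\textsc{smCal}}}
\newcommand{\atb}{\mathrm{ATB}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

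\title{How Much Independence Does a Perfectly Truthful\\ Calibration Measure Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
A calibration measure is truthful if a predictor minimizes its expected error by reporting the probabilities it believes. Hartline, Hu and Wu constructed a perfectly truthful, complete and sound measure for a batch of $T$ \emph{independent} states. A single correlated pair breaks its truthfulness.

We characterize the dependence that perfect truthfulness can tolerate. Take any class of joint distributions that is closed under independent label noise. Let $d$ be the smallest positive even number such that all mixed central moments of orders $d-1$ and $d$ vanish throughout the class. An anonymous, complete and sound measure that is perfectly truthful for the class exists if and only if $d=o(T)$. The known construction from variance additivity is the case $d=2$. The strength of the dependence plays no role.

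We also determine, up to constant factors, the smallest miscalibration that a truthful measure can detect in two basic models. If an unknown set of $k$ states may be arbitrarily dependent, it is $\sqrt{k/T}$. If the states have a known dependency graph $G$, it is $L(G)/T$, where $L(G)$ is the largest length of the sum of an orthonormal representation of $G$. This rate vanishes exactly when the Lov\'asz number of the complement of $G$ is $o(T)$.
\end{abstract}

\section{Introduction}

Probabilistic predictions can be taken at face value when they are \emph{calibrated}: among the individuals assigned a risk of $30\%$, about $30\%$ should experience the event. A calibration measure turns predictions $r\in[0,1]^T$ and realized states $y\in\{0,1\}^T$ into a numerical error. Predictors are selected and tuned by this number, so it should reward honesty. Following Haghtalab, Qiao, Yang and Zhao \cite{HQYZ}, a measure is \emph{truthful} if the true probabilities minimize its expectation. It should also be \emph{complete} and \emph{sound}, meaning that its large-sample error vanishes for calibrated predictors and stays positive for all others.

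Hartline, Hu and Wu \cite{HHW} showed that the three requirements are compatible in the batch setting, where all predictions are made before any state is seen. Their measure, the averaged two-bin calibration error ($\atb$), is perfectly truthful when the states are independent. They identify independence as the reason that such a measure can exist, because the monotonicity of proper losses otherwise conflicts with completeness and soundness.

Evaluation data are often dependent. A medical test set contains several images of one patient, nearby weather stations see the same storm, and a benchmark contains near-duplicates that nobody has located. Even with independent sampling, a predictor who is slightly unsure of the base rate holds a correlated belief. This paper determines when perfect truthfulness survives.

\subsection{Non-truthfulness under Dependence}

The problem that motivated $\atb$ is that standard measures prefer the uninformative base rate to the truth. One correlated pair brings this problem back.

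\begin{example}[$\atb$ is not truthful for one correlated pair]
Expanding the squares in the definition of $\atb$ gives
\[
\atb(r,y)=\frac1{T^2}\sum_{t,t'}\bigl(1-|r_t-r_{t'}|\bigr)(y_t-r_t)(y_{t'}-r_{t'}).
\]
Let the states have means $p$ with $p_1\ne p_2$. Suppose that $\mathrm{Cov}(y_1,y_2)=-c<0$ and that all other pairs are uncorrelated. Then
\[
\E[\atb(r,y)]=\atb(r,p)+\frac1{T^2}\Bigl(\sum_t p_t(1-p_t)-2c\bigl(1-|r_1-r_2|\bigr)\Bigr).
\]
The first term is zero both for the truth and for the constant report $\frac1T\sum_tp_t$. The constant report therefore has strictly lower expected error, however small $c$ is.
\end{example}

\subsection{Our Goal: The Boundary of Perfect Truthfulness}

We let the predictor's belief be any member of a class $\cP$ of joint distributions on $\{0,1\}^T$. The predictor still reports one probability per individual. A measure is truthful for $\cP$ if reporting the marginals is optimal under every belief in $\cP$. We ask:
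\begin{quote}
\emph{For which classes does a perfectly truthful, complete and sound calibration measure exist, and how small a miscalibration can it detect?}
\end{quote}

Our only assumption on $\cP$ is that it is \emph{noise-closed}: passing each state through its own independent binary channel does not leave the class. This expresses that $\cP$ limits the dependence among the states and leaves their marginals free. It holds for classes defined by $k$-wise independence, by dependency graphs, by upper bounds on strong mixing coefficients, or by closeness to a product distribution in total variation.

\subsection{A Roadmap of Our Contributions}

\paragraph{A Characterization for Every Noise-Closed Class.}
A mixed central moment of order $j$ is a quantity $\E\prod_{t\in A}(y_t-\E y_t)$ with $|A|=j$. The \emph{degree} $d(\cP)$ is the smallest even $d\ge2$ such that all these moments of orders $d-1$ and $d$ vanish for every belief in $\cP$. A measure is \emph{anonymous} if it does not depend on the order of the individuals. All measures in the framework of \cite{HHW} are anonymous, since they are functions of the empirical distribution.

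\begin{theorem}[See Theorems~\ref{thm:nec} and~\ref{thm:suf}]\label{thm:main}
For each $T$, let $\cP_T$ be a noise-closed class. There is a complete and sound sequence of anonymous measures that are perfectly truthful for $\cP_T$ if and only if $d(\cP_T)=o(T)$. When it exists, it can be taken strictly truthful and continuous.
\end{theorem}

The condition concerns just two consecutive orders. Moments of lower and higher order need not vanish, so every pair of states may be correlated. Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Class of beliefs & Degree & Does a measure exist?\\
\midrule
Independent or pairwise independent & $2$ & yes ($\atb$ \cite{HHW})\\
One dependent pair, location unknown & $4$ & yes\\
$k\ge2$ dependent states, locations unknown & $k+2$ or $k+3$ & if and only if $k=o(T)$\\
Mutually independent pairs, pairing unknown & $>T$ & no\\
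Allows a common random shift $\pm\eta$ of all means & $>T$ & no\\
Allows a non-i.i.d.\ stationary symmetric Markov chain & $>T$ & no\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:main}. The negative entries hold for arbitrarily weak dependence, and also for measures that are not anonymous.}
\label{tab}
\end{table}

\paragraph{Optimal Rate for Unknown Dependent States.}
The \emph{resolution} of a measure is the smooth calibration error at which its expected value reaches ten times the worst expected error of a truthful report (Definition~\ref{def:res}). The resolution of $\atb$ is $\Theta(1/\sqrt T)$. We show that an additive $O(k/T)$ suffices to protect $\atb$ against $k$ dependent states. The evaluator does not need to know a single independent pair.

\begin{theorem}[Informal, see Theorem~\ref{thm:k}]
Suppose that an unknown set of at most $k$ states has an arbitrary joint law, and that everything else is independent. There is a strictly truthful anonymous measure with
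\[
\atb\le\CAL\le2\,\atb+O(k/T)
\]
on every input. Its resolution $O(\sqrt{k/T})$ is optimal among all truthful measures.
\end{theorem}

The sampling error in this model is only $O(1/\sqrt T+k/T)$. For $k=\sqrt T$, truthfulness thus changes the rate from $T^{-1/2}$ to $T^{-1/4}$.

\paragraph{Optimal Rate for Every Dependency Graph.}
An evaluator who knows where the dependence lies can give up anonymity and do better. For a graph $G$ on $[T]$, let $L(G)$ be the maximum of $\|\sum_tu_t\|$ over unit vectors $u_1,\dots,u_T$ such that distinct non-adjacent vertices get orthogonal vectors.

\begin{theorem}[Informal, see Theorem~\ref{thm:graph}]
For every graph $G$, the optimal resolution of a measure that is truthful for all beliefs with dependency graph $G$ is $\Theta(L(G)/T)$. It tends to zero if and only if the Lov\'asz number satisfies $\vartheta(\overline G)=o(T)$.
\end{theorem}

For clusters of sizes $n_i$ the rate is $(\sum_in_i^2)^{1/2}/T$, and for $m$-dependent sequences it is $\sqrt{m/T}$. A perfect matching has rate $1/\sqrt T$, although Theorem~\ref{thm:main} rules out anonymous measures for it. A uniformly random graph has rate $O(T^{-1/4})$ with high probability, by the bound $\vartheta=O(\sqrt T)$ of \cite{Juh}, even though its independent sets have size $O(\log T)$.

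\paragraph{Scope.}
Our impossibility results concern exact truthfulness and do not exclude approximate versions. The two rate-optimal measures are bounded by an absolute constant. The general measure of Theorem~\ref{thm:main} need not be bounded uniformly in $T$, which the definitions do not require. We do not characterize non-anonymous measures for all asymmetric classes.

\subsection{Technical Overview}

\paragraph{What truthfulness forbids.}
Any measure can be expanded as $\sum_Ac_A(r)\prod_{t\in A}(y_t-r_t)$. To test calibration, the coefficients must depend on the report, as they do when individuals are binned by their predictions. Suppose that some belief has a nonzero moment on $A$. We show that $c_A$ then cannot depend on the predictions in $A$, and that $c_{A\cup\{t\}}$ is the derivative of $c_A$ in $r_t$. Hence neither coefficient responds to a bias that has opposite signs on high and low predictions. If this removes all even terms up to degree $\Omega(T)$, nonnegativity leaves the measure unable to detect a small constant bias.

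\paragraph{What two vanishing orders allow.}
We replace the square in $\atb$ by the elementary symmetric polynomial of degree $d$ in the signed residuals. The vanishing moments of order $d$ make its mean zero at the truth, for every binning. Those of order $d-1$ remove the first-order gain from misreporting. The polynomial is not convex, so the remaining gain must still be controlled. We bound the polynomial at complex reports and apply the Schwarz lemma. This shows that a small squared-error term outweighs every gain.

\paragraph{Sharp rates.}
For $k$ dependent states, we start from a convex function that resembles the square but vanishes to order at least $k+2$ at zero, and we make it multilinear. For a dependency graph, we give each individual a vector weight. Any two individuals are then either uncorrelated or have orthogonal weights, so variances add again. The cost of the best weights is governed by a semidefinite program, and rounding its dual gives the lower bound.

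\subsection{Related Work}

\paragraph{Truthful Calibration Errors.}
The closest work is \cite{HHW}, and all our constructions use its random two-bin partition. Lu, Wu, Hartline and Hu \cite{LWHH} extend its variance argument to multiclass prediction, again with independent labels. Approximately truthful measures for sequential prediction appear in \cite{HQYZ,QZ}. Gokul, Hartline, Hu, Ullman and Wu \cite{GHHUW} prove that exact truthfulness is incompatible with completeness and soundness in the sequential setting, even for independent states. They also report related independent results of Dewasurendra. Their deviation reacts to observed states, which a batch predictor cannot do. They obtain approximate truthfulness by flattening a base measure near zero and adding a small squared error. We use both devices, and exact cancellation of low-order terms makes our measures perfectly truthful.

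\paragraph{Proper Scoring Rules.}
Losses that elicit a mean under \emph{all} distributions are Bregman divergences, up to a function of the state \cite{Sav,AF}. Our classes lie between this case and the product case, and they are generally not convex. Our lower bounds apply the one-dimensional envelope argument \cite{Sav,MS} to one prediction at a time.

\paragraph{Dependency Graphs and Polynomials.}
Sums over a dependency graph are usually analyzed by fractional coloring \cite{Jan}. Orthonormal representations are due to Lov\'asz \cite{Lov}, and the parameter $L(G)$ is discussed by Balla, Letzter and Sudakov \cite{BLS}. Section~\ref{sec:graph} uses hyperplane rounding \cite{GW} and the convexity of the theta body \cite{GLS}. The Krawtchouk recurrence and the use of squared polynomials as dual witnesses are standard in coding theory \cite{MRRW}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} gives the definitions. Sections~\ref{sec:nec} and~\ref{sec:suf} prove the two directions of Theorem~\ref{thm:main}. Sections~\ref{sec:k} and~\ref{sec:graph} prove the optimal rates.

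\section{Preliminaries}\label{sec:prelim}

Throughout, $T\ge2$. For $w\in\Cx^T$ we write $\|w\|$ for the Euclidean norm, and
\[
S(w)=\sum_tw_t,\qquad w^A=\prod_{t\in A}w_t,\qquad e_j(w)=\sum_{|A|=j}w^A .
\]
The coordinatewise product is $s\circ w$, and $\one$ is the all-ones vector. The notation $y\sim p$ means that the $y_t$ are independent Bernoulli variables with means $p_t$.

\subsection{Calibration}

A \emph{measure} is a Borel function $\CAL:[0,1]^T\times\{0,1\}^T\to[0,\infty)$. It is \emph{anonymous} if it is invariant under permutations of the pairs $(r_t,y_t)$. A distribution $J$ of $(v,y)\in[0,1]\times\{0,1\}$ is \emph{calibrated} if $\E[y\mid v]=v$ almost surely.

For $r,p\in[0,1]^T$, the smooth calibration error \cite{KF} is
\[
\smooth(r,p)=\sup_\psi\frac1T\sum_t\psi(r_t)(p_t-r_t),
\]
where $\psi:[0,1]\to[-1,1]$ is $1$-Lipschitz. It is within a factor of $2$ of the lower distance to calibration \cite{BGHN}. The averaged two-bin error \cite{HHW} is
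\[
\atb(r,p)=\frac1{T^2}\E_{q\sim\mathrm{Unif}[0,1]}\Bigl[\Bigl(\sum_{t:r_t<q}(p_t-r_t)\Bigr)^2+\Bigl(\sum_{t:r_t\ge q}(p_t-r_t)\Bigr)^2\Bigr].
\]
We use a signed form of this definition. Let $Q(r)$ be the following distribution of $s\in\{\pm1\}^T$. With probability $1/2$, set $s=\one$. Otherwise draw $q\sim\mathrm{Unif}[0,1]$ and set $s_t=1$ exactly when $r_t\ge q$. Since $a^2+b^2=\frac12(a+b)^2+\frac12(a-b)^2$,
\begin{equation}\label{eq:atb}
\atb(r,p)=\frac1{T^2}\E_{s\sim Q(r)}\bigl[S(s\circ(p-r))^2\bigr].
\end{equation}
In particular, $\atb$ is convex in $p$. The distribution $Q(r)$ has at most $T+1$ atoms and varies continuously with $r$. As a result, all measures constructed below are continuous and can be evaluated with polynomially many arithmetic operations.

\subsection{Completeness, Soundness and Resolution}

We use the definitions of \cite{HHW}, stated for sequences of measures as in \cite{GHHUW}.

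\begin{definition}[Completeness and soundness]
Let the pairs $(r_t,y_t)$ be i.i.d.\ from $J$. A sequence $(\CAL_T)$ is \emph{complete} if $\E[\CAL_T(r,y)]\to0$ for every calibrated $J$. It is \emph{sound} if $\liminf_T\E[\CAL_T(r,y)]>0$ for every other $J$.
\end{definition}

\begin{proposition}[\cite{HHW}]\label{prop:atb}
$\atb$ is complete and sound, and $\atb(r,p)\ge\frac29\smooth(r,p)^2$ for all $r,p\in[0,1]^T$.
\end{proposition}

The following is a finite-sample version of the two requirements. It is unaffected by rescaling the measure.

\begin{definition}[Resolution]\label{def:res}
A measure has \emph{resolution} $\varepsilon$ if there is $\beta>0$ such that
\[
\E_{y\sim p}[\CAL(p,y)]\le\beta\ \text{ for all }p,\qquad
\E_{y\sim p}[\CAL(r,y)]\ge10\beta\ \text{ whenever }\smooth(r,p)\ge\varepsilon .
\]
\end{definition}

These definitions test a measure only on independent states, which makes our lower bounds stronger. Our constructions satisfy the two resolution inequalities under every belief in the relevant class.

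\subsection{Beliefs and Truthfulness}

A \emph{belief} $\mu$ is a distribution on $\{0,1\}^T$. Its marginals are $p(\mu)=\E_\mu[y]$, and its mixed central moments are $m_A(\mu)=\E_\mu[(y-p(\mu))^A]$.

\begin{definition}[Truthfulness]
A measure is \emph{truthful} for a class $\cP$ of beliefs if
\[
\E_\mu[\CAL(p(\mu),y)]\le\E_\mu[\CAL(r,y)]\qquad\text{for all }\mu\in\cP,\ r\in[0,1]^T .
\]
It is \emph{strictly truthful} if equality forces $r=p(\mu)$.
\end{definition}

For the class of product distributions, this is the interim truthfulness of \cite{HHW}.

\begin{definition}[Noise-closed class]
A nonempty class $\cP$ is \emph{noise-closed} if the following holds for all $\mu\in\cP$ and all maps $\kappa_t:\{0,1\}\to[0,1]$. Draw $y$ from $\mu$, and then draw $y'\sim(\kappa_1(y_1),\dots,\kappa_T(y_T))$. The law of $y'$ belongs to $\cP$.
\end{definition}

\begin{definition}[Degree]
A nonempty set $A\subseteq[T]$ is \emph{dependent} for $\cP$ if $m_A(\mu)\ne0$ for some $\mu\in\cP$. The \emph{degree} $d(\cP)$ is the smallest even $d\ge2$ such that no dependent set has size $d-1$ or $d$.
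\end{definition}

Singletons are never dependent, and $d(\cP)\le T+3$. We will use one family of channels. For $p\in[\frac14,\frac34]^T$ and $\rho\in[0,\frac14]^T$, let $\mu_{p,\rho}$ be obtained from $\mu$ using $\kappa_t(y_t)=p_t+\rho_t(y_t-p_t(\mu))$. Conditioning on $y$ gives
\begin{equation}\label{eq:noise}
p(\mu_{p,\rho})=p,\qquad m_A(\mu_{p,\rho})=\rho^Am_A(\mu).
\end{equation}

\begin{remark}[Weak dependence]
Fix any $\eta>0$, which may depend on $T$. The members of a noise-closed class that are within total variation distance $\eta$ of a product distribution again form a noise-closed class. By \eqref{eq:noise} with small $\rho$, it has the same dependent sets. All our lower bounds therefore hold even if truthfulness is required only for this subclass.
\end{remark}

\section{Necessity: Truthfulness Removes Low-Degree Terms}\label{sec:nec}

\begin{theorem}\label{thm:nec}
Let $\CAL_T$ be truthful for a noise-closed class $\cP_T$ of degree $d_T$. Assume that $\CAL_T$ is anonymous, or that $\cP_T$ is invariant under permutations, or that every nonempty set of even size is dependent.
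\begin{enumerate}
\item If $(\CAL_T)$ is complete and sound, then $d_T=o(T)$.
\item If $\CAL_T$ has resolution $\varepsilon$, then $\varepsilon\ge\frac1{128}\sqrt{d_T/T}$.
\end{enumerate}
\end{theorem}

The third alternative covers the last two rows of Table~\ref{tab}. Let $A=\{t_1<\dots<t_{2j}\}$. A common shift gives $m_A=\eta^{2j}$, and a symmetric chain with one-step correlation $\theta\neq0$ gives $m_A=4^{-j}\prod_i\theta^{t_{2i}-t_{2i-1}}$.

To prove the theorem, we evaluate a measure on one family of inputs. Let $\pi$ be the uniform distribution on $[\frac14,\frac38]\cup[\frac58,\frac34]$, and let $\sigma(v)=\sign(v-\frac12)$, applied coordinatewise to vectors. For $\xi\in[-1,1]^T$, define
\[
\Phi(\xi)=\E_{r\sim\pi^T}\ \E_{y\sim r+\frac14\sigma(r)\circ\xi}\,[\CAL(r,y)]\ \ge0 .
\]
Call a set \emph{blocked} if it equals $A\cup\{k\}$ for some dependent set $A$ and some $k\in[T]$. We allow $k\in A$, so dependent sets are blocked.

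\begin{lemma}[Blocking]\label{lem:block}
Let $\CAL$ be truthful for a noise-closed class, and suppose $\Phi(0)<\infty$. Then $\Phi(\xi)=\sum_B\widehat\Phi_B\,\xi^B$ is a multilinear polynomial, and $\widehat\Phi_B=0$ for every blocked set $B$.
\end{lemma}

\begin{corollary}\label{cor:witness}
Let $\CAL$ be truthful for a noise-closed class and have resolution $\varepsilon$. Let $\xi\in\{\pm1\}^T$ be a random vector such that every nonempty $B$ with $\E[\xi^B]\ne0$ is blocked. Then $\Pr[|S(\xi)|\ge32\varepsilon T]\le1/10$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:block} gives $\E[\Phi(\xi)]=\Phi(0)\le\beta$. Clipping $v-\frac12$ to $[-\frac18,\frac18]$ gives a $1$-Lipschitz function that equals $\sigma(v)/8$ on the support of $\pi$. Using this function and its negative, we get $\smooth(r,r+\frac14\sigma(r)\circ\xi)\ge|S(\xi)|/(32T)$. So $\Phi(\xi)\ge10\beta$ whenever $|S(\xi)|\ge32\varepsilon T$. Now apply Markov's inequality.
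\end{proof}

We deduce Theorem~\ref{thm:nec} and then return to the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Write $d=d_T$. We claim that we may assume that every nonempty set of even size $j<d$ is blocked. This is immediate under the third alternative. Under the second, it follows from the minimality of $d$, because some dependent set has size $j$ or $j-1$. Under the first, $\CAL_T$ is also truthful for the union of all permuted copies of $\cP_T$. This union is noise-closed, permutation invariant and of degree $d$, so we can use it in place of $\cP_T$.

\emph{Part 1.} Suppose that $d_T\ge\gamma T$ for infinitely many $T$, where $0<\gamma\le1$. For $x\in[-1,1]$, let $J_x$ be the distribution in which $v\sim\pi$ and $y$ has conditional mean $v+x\sigma(v)/4$. It is calibrated exactly when $x=0$, and $\Phi(x\one)$ is the expected error on an i.i.d.\ sample from $J_x$. Completeness gives $\Phi(0)\to0$.

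For uniform $\xi\in\{\pm1\}^T$, nonnegativity gives $|\widehat\Phi_B|=|\E[\xi^B\Phi(\xi)]|\le\E[\Phi(\xi)]=\Phi(0)$. Take $x=\gamma/6$. For large $T$ in our subsequence, Lemma~\ref{lem:block} yields
\[
\frac{\Phi(x\one)+\Phi(-x\one)}2\le\Phi(0)\Bigl(1+\sum_{j\ge d}\binom Tjx^j\Bigr)\le\Phi(0)\Bigl(1+\sum_{j\ge d}\Bigl(\frac{eTx}{j}\Bigr)^j\Bigr)\le2\Phi(0),
\]
because $eTx/j\le e/6<1/2$. Hence $\Phi(x\one)\to0$ along the subsequence. This contradicts soundness for $J_x$.

\emph{Part 2.} The functions $\phi_j=e_j/\binom Tj^{1/2}$, $0\le j\le T$, are orthonormal on the uniform cube $\{\pm1\}^T$. On the cube,
\begin{equation}\label{eq:kraw}
S\cdot e_j=(j+1)e_{j+1}+(T-j+1)e_{j-1}.
\end{equation}
Thus $S\phi_j=b_{j+1}\phi_{j+1}+b_j\phi_{j-1}$, where $b_j=\sqrt{j(T-j+1)}$ for $1\le j\le T$ and $b_j=0$ otherwise.

Let $m=d/2-1\le(T+1)/2$, and let $\xi$ have density $\phi_m^2$ with respect to the uniform distribution. The multilinear expansion of this density involves only even sets of size at most $d-2$, so Corollary~\ref{cor:witness} applies. By orthonormality,
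\begin{align*}
V:=\E[S(\xi)^2]&=b_m^2+b_{m+1}^2=T+2m(T-m)\ge dT/4,\\
\E[S(\xi)^4]&=V^2+b_m^2b_{m-1}^2+b_{m+1}^2b_{m+2}^2\le3V^2 .
\end{align*}
The last step holds because consecutive nonzero values of $b_j^2$ differ by a factor of at most $2$. The Paley--Zygmund inequality gives $\Pr[S(\xi)^2\ge V/4]\ge3/16>1/10$. Therefore $32\varepsilon T\ge\sqrt V/2\ge\sqrt{dT}/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For each $r$ there is a unique expansion
\[
\CAL(r,y)=\sum_{B\subseteq[T]}c_B(r)\,(y-r)^B .
\]
Here $c_B(r)$ is obtained by taking the difference between $y_t=1$ and $y_t=0$ for each $t\in B$, and averaging the other states with means $r_t$. For $r\in[\frac14,\frac34]^T$ this gives $|c_B(r)|\le\sum_y\CAL(r,y)\le4^Tc_\emptyset(r)$. Since $\E_{r\sim\pi^T}[c_\emptyset(r)]=\Phi(0)$, all coefficients are integrable. Thus $\Phi$ is multilinear, with
\begin{equation}\label{eq:coef}
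\widehat\Phi_B=4^{-|B|}\E_{r\sim\pi^T}\bigl[\sigma(r)^Bc_B(r)\bigr].
\end{equation}

Fix a dependent set $A$, a belief $\mu$ in the class with $m_A(\mu)\ne0$, and an index $k$. Fix all predictions other than the $k$-th in $[\frac14,\frac34]$. Let $p^u$ be the resulting vector with $k$-th coordinate $u\in[\frac14,\frac34]$. For $\rho\in[0,\frac14]^T$, define
\[
H(u)=\sum_B\rho^Bm_B(\mu)\,c_B(p^u),\qquad D(u)=\sum_{B\not\ni k}\rho^Bm_B(\mu)\,c_{B\cup\{k\}}(p^u).
\]
Consider a predictor with belief $\mu_{p^u,\rho}$ who reports $p^{u'}$. Write $y_k-u'=(y_k-u)+(u-u')$ and use \eqref{eq:noise}. The expected error is then $H(u')+(u-u')D(u')$, so truthfulness says that
\[
H(u)\le H(u')+(u-u')D(u')\qquad\text{for all }u,u'\in[\tfrac14,\tfrac34].
\]
For $u>u'$, the difference quotient of $H$ therefore lies between $D(u)$ and $D(u')$, and $D$ is nonincreasing. Taking Riemann sums gives $H(b)-H(a)=\int_a^bD(u)\,du$ for $\frac14\le a\le b\le\frac34$.

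For each $U\subseteq A$, apply this identity with $\rho$ equal to $\frac14$ on $U$ and $0$ elsewhere. Sum the identities with signs $(-1)^{|A\setminus U|}$. Only the terms with $B=A$ remain. Dividing by $4^{-|A|}m_A(\mu)$, we obtain
\begin{equation}\label{eq:env}
c_A(p^b)-c_A(p^a)=\begin{cases}0,&k\in A,\\[2pt] \int_a^bc_{A\cup\{k\}}(p^u)\,du,&k\notin A.\end{cases}
\end{equation}

Choose any $j\in A$. By the first case, $c_A$ does not depend on $r_j$ on $[\frac14,\frac34]^T$. Since $\E[\sigma(r_j)]=0$, equation \eqref{eq:coef} gives $\widehat\Phi_A=0$. For $k\notin A$, the second case gives
\[
\E_{u\sim\pi}\bigl[\sigma(u)\,c_{A\cup\{k\}}(p^u)\bigr]=4\bigl(c_A(p^{3/4})-c_A(p^{5/8})-c_A(p^{3/8})+c_A(p^{1/4})\bigr).
\]
This also does not depend on the $j$-th prediction, so $\widehat\Phi_{A\cup\{k\}}=0$.
\end{proof}

\section{Sufficiency: Two-Bin Errors of Higher Degree}\label{sec:suf}

\begin{definition}
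For even $d$ with $4\le d\le T$, let $\tau=\sqrt{dT}$ and $K_d=d!\,e_d$. The \emph{degree-$d$ two-bin error} is
\[
\atb_d(r,y)=\frac d{T^2}\left(1+2\|y-r\|^2+\E_{s\sim Q(r)}\left[\frac{K_d(s\circ(y-r))}{(30\tau)^d}\right]\right).
\]
For $d=2$, set $\atb_2(r,y)=\atb(r,y)+\|y-r\|^2/T^2$.
\end{definition}

\begin{theorem}\label{thm:suf}
Let $d\le T$ be positive and even. Then $\atb_d$ is a nonnegative anonymous measure. It is strictly truthful for the class of all beliefs whose mixed central moments of orders $d-1$ and $d$ vanish. Under every such belief, the truthful report has expected error at most $d/T$. The resolution is $O(T^{1/d}\sqrt{d/T})$. If $d_T=o(T)$, then $(\atb_{d_T})$ is complete and sound.
\end{theorem}

Together with Theorem~\ref{thm:nec}, this proves Theorem~\ref{thm:main}. For the finitely many $T$ with $d(\cP_T)>T$, use the squared error. The two theorems also show that the optimal anonymous resolution is $\Theta(\sqrt{d/T})$ for \emph{every} noise-closed class of degree $d\ge\log T$.

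The proof uses two estimates for $K_d$.

\begin{lemma}\label{lem:K}
Let $d\le T$ be positive and even, and let $\tau=\sqrt{dT}$.
\begin{enumerate}
\item For $w\in[-1,1]^T$, we have $K_d(w)\ge(S(w)/2)^d-(4\tau)^d$.
\item For $w\in\Cx^T$, we have $|K_d(w)|\le e^d\bigl(|S(w)|+\sqrt d\,\|w\|\bigr)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Anonymity is clear from the definition. Fix a belief $\mu$ as in the statement, with marginals $p$. For a report $r$, write $z=y-p$ and $\delta=p-r$. Under any belief,
\begin{equation}\label{eq:brier}
\E_\mu\|y-r\|^2=\|\delta\|^2+\sum_tp_t(1-p_t).
\end{equation}

If $d=2$, the states are uncorrelated. As in \cite{HHW}, equation \eqref{eq:atb} then gives $\E_\mu[\atb(r,y)]=\atb(r,p)+T^{-2}\sum_tp_t(1-p_t)$. All claims follow from \eqref{eq:brier} and Proposition~\ref{prop:atb}. From now on, let $d\ge4$.

\emph{Truthfulness.} Fix any $s\in\{\pm1\}^T$ and consider the polynomial
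\[
h(\delta)=\E_\mu\bigl[K_d(s\circ(z+\delta))\bigr]=d!\sum_{|B|=d}s^B\sum_{A\subseteq B}m_A(\mu)\,\delta^{B\setminus A}.
\]
By the moment assumption, $h$ has no constant term and no linear terms. We claim that for every report,
\begin{equation}\label{eq:gain}
h(\delta)\ge-(30\tau)^d\|\delta\|^2 .
\end{equation}
If $\|\delta\|\ge1$, this follows from the first part of Lemma~\ref{lem:K}, since $z+\delta=y-r\in[-1,1]^T$.

Suppose $0<\|\delta\|<1$. Applying the first part of the lemma to $s\circ z$ and using $h(0)=0$, we get
\[
\E_\mu\bigl[S(s\circ z)^d\bigr]\le(8\tau)^d .
\]
Let $u=\delta/\|\delta\|$, and let $\zeta\in\Cx$ with $|\zeta|\le1$. The vector $w=s\circ(z+\zeta u)$ satisfies $|S(w)|\le|S(s\circ z)|+\sqrt T$ and $\|w\|\le2\sqrt T$. The second part of the lemma and Minkowski's inequality give
\[
|h(\zeta u)|\le e^d\,\E_\mu\bigl[(|S(s\circ z)|+3\tau)^d\bigr]\le(11e\tau)^d\le(30\tau)^d .
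\]
The function $h(\zeta u)/\zeta^2$ is a polynomial in $\zeta$. By the maximum principle, it obeys the same bound on the unit disc. Taking $\zeta=\|\delta\|$ proves \eqref{eq:gain}.

Both \eqref{eq:gain} and $h(0)=0$ hold for every $s$, so it does not matter that the report changes the law of $s$. With \eqref{eq:brier}, we conclude that
\[
\E_\mu[\atb_d(r,y)]-\E_\mu[\atb_d(p,y)]\ge\frac d{T^2}\|r-p\|^2 .
\]

\emph{Completeness.} The truthful report has expected error at most $\frac d{T^2}(1+\frac T2)\le\frac dT$. For an i.i.d.\ sample from a calibrated distribution, we have $y\sim r$ conditionally on $r$, so the same bound applies.

\emph{Soundness and resolution.} The first part of Lemma~\ref{lem:K}, Jensen's inequality and \eqref{eq:atb} give
\begin{equation}\label{eq:lower}
\atb_d(r,y)\ge\frac d{T^2}\E_{s\sim Q(r)}\left[\Bigl(\frac{S(s\circ(y-r))}{60\tau}\Bigr)^d\right]\ge\frac d{T^2}\Bigl(\frac Td\cdot\frac{\atb(r,y)}{3600}\Bigr)^{d/2}\ge0 .
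\end{equation}
By convexity and Proposition~\ref{prop:atb}, the expected error is at least $10d/T$ as soon as
\[
\tfrac29\,\smooth(r,p)^2\ge3600\,(10T)^{2/d}\,d/T .
\]
This is the stated resolution.

Finally, fix a miscalibrated $J$. Since $\atb$ is sound, there is $a>0$ such that $\E[\atb]\ge3600a$ on large i.i.d.\ samples from $J$. If $d=o(T)$, then eventually $aT/d\ge2$. By \eqref{eq:lower} and Jensen's inequality,
\[
\E[\atb_d]\ge\frac d{T^2}\Bigl(\frac{aT}d\Bigr)^{d/2}=\frac{a^2}d\Bigl(\frac{aT}d\Bigr)^{d/2-2}\ge\frac{a^2\,2^{d/2-2}}d\ge\frac{a^2}4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
Write $x=S(w)$. In the first inequality, the left side is multilinear and the right side is convex. By rounding the coordinates independently, it suffices to treat $w\in\{\pm1\}^T$. There, \eqref{eq:kraw} reads
\[
K_0=1,\qquad K_1=x,\qquad K_{j+1}=xK_j-j(T-j+1)K_{j-1},
\]
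where $0\le j(T-j+1)\le\tau^2$ for $j<d$. Induction gives $|K_j|\le(|x|+\tau)^j$. So for $|x|\le2\tau$ we have $K_d-(x/2)^d\ge-(3\tau)^d-\tau^d\ge-(4\tau)^d$.

For $x\ge2\tau$, induction gives $K_{j+1}\ge(x-2\tau^2/x)K_j\ge(x/2)K_j>0$. Hence $K_d\ge(x/2)^d$. The case $x\le-2\tau$ follows because $K_d$ is even.

For the second inequality, every $v\in\Cx$ satisfies
\begin{equation}\label{eq:exp}
|1+v|=(1+2\operatorname{Re}v+|v|^2)^{1/2}\le\exp(\operatorname{Re}v+|v|^2/2).
\end{equation}
Since $e_d(w)$ is the coefficient of $\zeta^d$ in $\prod_t(1+\zeta w_t)$, Cauchy's estimate gives
\[
|e_d(w)|\le R^{-d}\exp\bigl(R|x|+R^2\|w\|^2/2\bigr)\qquad\text{for every }R>0 .
\]
For $w\ne0$, take $R=d/M$ with $M=|x|+\sqrt d\|w\|$. With $\alpha=|x|/M$, the exponent is $d\alpha+d(1-\alpha)^2/2\le d$. The claim follows from $d!\le d^d$.
\end{proof}

\section{Optimal Rate for Unknown Dependent States}\label{sec:k}

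For $2\le k\le T$, let $\cU_k$ be the class of beliefs with the following property. For some $W\subseteq[T]$ with $|W|\le k$, the vector $y_W$ and the states $y_t$, $t\notin W$, are mutually independent. The law of $y_W$ is arbitrary, and the evaluator does not know $W$.

\begin{theorem}\label{thm:k}
There is an anonymous measure that is strictly truthful for $\cU_k$ and satisfies
\[
\atb(r,y)\le\CAL(r,y)\le2\,\atb(r,y)+1200\,k/T\qquad\text{for all }r,y .
\]
Its truthful expected error is $O(k/T)$ under every belief in $\cU_k$, and its resolution is $O(\sqrt{k/T})$. Every measure that is truthful for $\cU_k$ has resolution at least $\frac1{128}\sqrt{k/T}$.
\end{theorem}

Let $m=\lceil k/2\rceil$ and $\lambda=21\sqrt T$. Let $U\ge0$ have density $\varphi(u)=2u^{2m-1}e^{-u^2}/(m-1)!$, so that $\E[U^2]=m$. We replace the square in \eqref{eq:atb} by the nonnegative convex function
\[
F(x)=\E\bigl[(|x|-\lambda U)_+^2\bigr].
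\]
Since $x^2\le2(|x|-a)_+^2+2a^2$ for $a\ge0$,
\begin{equation}\label{eq:F}
x^2/2-\lambda^2m\le F(x)\le x^2\qquad(x\in\R).
\end{equation}
We have $F(0)=F'(0)=0$ and $F''(x)=2g(x/\lambda)$, where $g(u)=\int_0^u\varphi$ is an even entire function. So $F$ extends to an entire function with a zero of order $2m+2\ge k+2$ at the origin. Define the multilinear polynomial
\[
f(w)=\sum_{n=0}^TF^{(n)}(0)\,e_n(w).
\]
All its monomials have degree at least $k+2$. The next two lemmas say that $f$ stays close to $F\circ S$, and that it retains enough of the convexity of $F$.

\begin{lemma}\label{lem:approx}
If $w\in\Cx^T$ satisfies $\|w\|\le\sqrt T$ and $|\operatorname{Im}S(w)|\le\sqrt T$, then $|f(w)-F(S(w))|\le50\|w\|^2$.
\end{lemma}

\begin{lemma}\label{lem:second}
Let $|W|\le k$. Let $a\in[-1,1]^T$ be supported on $W$, and let $\delta\in[-1,1]^T$ be supported outside $W$. Then $f(a)=0$ and $f(a+\delta)\ge-225k\|\delta\|^2$.
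\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Define
\[
\CAL(r,y)=\frac2{T^2}\Bigl(\E_{s\sim Q(r)}\bigl[f(s\circ(y-r))\bigr]+250k\|y-r\|^2+\lambda^2m\Bigr).
\]
By Lemma~\ref{lem:approx}, \eqref{eq:F} and \eqref{eq:atb}, we have $\atb\le\CAL\le2\,\atb+\frac2T(50+250k+441m)$. The last term is at most $1200k/T$, because $k\ge2$ and $m\le2k/3$.

Fix a belief in $\cU_k$ with set $W$ and marginals $p$, and fix $r$ and $s$. By multilinearity and independence,
\[
\E\bigl[f(s\circ(y-r))\mid y_W\bigr]=f(a+\delta),
\]
where $a$ is the restriction of $s\circ(y-r)$ to $W$, and $\delta$ is the restriction of $s\circ(p-r)$ to its complement. By Lemma~\ref{lem:second}, this is zero when $r=p$, and it is always at least $-225k\|r-p\|^2$. With \eqref{eq:brier}, we get
\[
\E[\CAL(r,y)]-\E[\CAL(p,y)]\ge\frac{50k}{T^2}\|r-p\|^2,\qquad \E[\CAL(p,y)]=O(k/T).
\]
The resolution follows from $\E[\CAL(r,y)]\ge\atb(r,p)$ and Proposition~\ref{prop:atb}.

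For the lower bound, $\cU_k$ is noise-closed and permutation invariant. Every even set of size between $2$ and $k$ is dependent, since its states can all equal one fair coin. Thus $d(\cU_k)>k$, and Theorem~\ref{thm:nec} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We first bound the derivatives of $F$ uniformly in $m$. For $u\ge0$, let $P_j=e^{-u^2}u^{2j}/j!$. Stirling's bound gives $P_j\le(j+1)^{-1/2}$, so $\varphi(u)^2=4mP_{m-1}P_m\le4$. For real $a,b$, it follows that
\[
|\varphi(a+ib)|=e^{2b^2}\varphi\bigl(\sqrt{a^2+b^2}\bigr)\le2e^{2b^2},\qquad
|g(a+ib)|\le1+2|b|e^{2b^2}\le2e^{3b^2}.
\]
Let $j\ge2$ and $|\operatorname{Im}x|\le\sqrt T$. On the circle of radius $\sqrt j/3$ around $x/\lambda$, imaginary parts have absolute value at most $\sqrt j/3+1/21\le\sqrt j/2$. Cauchy's estimate and $(j-2)!\le j^{j-2}$ give
\begin{equation}\label{eq:der}
|F^{(j)}(x)|=\frac{2\,|g^{(j-2)}(x/\lambda)|}{\lambda^{j-2}}\le4e^{3j/4}\Bigl(\frac17\sqrt{\frac jT}\Bigr)^{j-2}.
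\end{equation}

Now put $x=S(w)$ and write $\prod_t(1+\zeta w_t)e^{-\zeta w_t}=\sum_{j\ge0}\gamma_j\zeta^j$. Then $\gamma_0=1$ and $\gamma_1=0$. By \eqref{eq:exp} and Cauchy's estimate, $|\gamma_j|\le R^{-j}e^{R^2\|w\|^2/2}$ for every $R>0$. In particular, $|\gamma_j|\le(e\|w\|^2/j)^{j/2}$.

Comparing coefficients gives $e_n(w)=\sum_{j+l=n}\gamma_jx^l/l!$ for all $n\ge0$, where $e_n=0$ for $n>T$. Hence
\begin{equation}\label{eq:series}
f(w)=\sum_{n\ge0}F^{(n)}(0)\sum_{j+l=n}\gamma_j\frac{x^l}{l!}=\sum_{j\ge0}\gamma_jF^{(j)}(x).
\end{equation}
To justify the rearrangement, take $R=\sqrt{n/T}$ for $n\ge2$. This gives
\[
\sum_{j+l=n}|\gamma_j|\frac{|x|^l}{l!}\le\Bigl(\frac{eT}n\Bigr)^{n/2}e^{|x|\sqrt{n/T}}.
\]
By \eqref{eq:der} and $e^{5/4}/7<1/2$, the terms of index $n$ have total absolute value $O(T2^{-n}e^{|x|\sqrt{n/T}})$, which is summable.

Finally, \eqref{eq:der} and \eqref{eq:series} give
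\[
|f(w)-F(x)|\le\sum_{j\ge2}\frac{4e^{5/2}}j\|w\|^2\Bigl(\frac{e^{5/4}\|w\|}{7\sqrt T}\Bigr)^{j-2}\le4e^{5/2}\|w\|^2\le50\|w\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Every monomial of $f$ contains at least two variables outside $W$. In particular, $f(a)=0$.

If $\|\delta\|\ge1/2$, then Lemma~\ref{lem:approx} and $F\ge0$ give
\[
f(a+\delta)\ge-50(k+\|\delta\|^2)\ge-50(4k+1)\|\delta\|^2\ge-225k\|\delta\|^2 .
\]

Suppose $0<\|\delta\|<1/2$. Put $u=\delta/\|\delta\|$, $x_0=S(a)$ and $x_1=S(u)$, and define the entire function
\[
\Delta(\zeta)=f(a+\zeta u)-F(x_0+\zeta x_1).
\]
For $|\zeta|\le1$, we have $\|a+\zeta u\|^2\le|W|+1\le T$ and $|\operatorname{Im}(x_0+\zeta x_1)|\le\sqrt T$. Lemma~\ref{lem:approx} gives $|\Delta|\le50(k+1)$ on the unit disc, so each Taylor coefficient of $\Delta$ obeys the same bound.

Since $f(a+\zeta u)$ is divisible by $\zeta^2$, we have $\Delta(0)=-F(x_0)$ and $\Delta'(0)=-x_1F'(x_0)$. At $\zeta=\|\delta\|$, therefore,
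\[
f(a+\delta)=\bigl[F(x_0+\zeta x_1)-F(x_0)-\zeta x_1F'(x_0)\bigr]+\bigl[\Delta(\zeta)-\Delta(0)-\zeta\Delta'(0)\bigr].
\]
The first bracket is nonnegative by convexity. The second has absolute value at most $50(k+1)\sum_{j\ge2}\zeta^j\le100(k+1)\zeta^2\le225k\|\delta\|^2$.
\end{proof}

\section{Optimal Rate for Every Dependency Graph}\label{sec:graph}

Let $G$ be a graph on $[T]$. Let $\cD(G)$ be the class of beliefs with dependency graph $G$. This means that $y_A$ and $y_B$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. Let $\cC(G)\supseteq\cD(G)$ be the class in which distinct non-adjacent states are merely uncorrelated. Both classes are noise-closed.

An \emph{orthonormal representation} of $G$ is a family of unit vectors $u_t$ in which distinct non-adjacent vertices get orthogonal vectors. Signs can be changed freely, so $L(G)=\max\sum_t|\langle c,u_t\rangle|$, where the maximum is over such representations and unit vectors $c$. Over the same set, $\vartheta(\overline G)=\max\sum_t\langle c,u_t\rangle^2$ \cite{Lov}. Hence
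\[
\vartheta(\overline G)\le L(G)\le\sqrt{T\,\vartheta(\overline G)},
\]
and $L(G)=o(T)$ if and only if $\vartheta(\overline G)=o(T)$. An orthonormal basis shows that $L(G)\ge\sqrt T$.

\begin{theorem}\label{thm:graph}
Let $L=L(G)$.
\begin{enumerate}
\item There is a measure with $\atb\le\CAL\le5$ that is strictly truthful for $\cC(G)$. Its truthful expected error is at most $L^2/T^2$ under every belief in $\cC(G)$, and it has resolution $7L/T$. If $L=o(T)$, these measures are complete and sound.
\item Every measure that is truthful for $\cD(G)$ has resolution at least $L/(640T)$.
\end{enumerate}
\end{theorem}

The construction uses a weight matrix that depends only on $G$ and is a feasible point of a semidefinite program.

\begin{lemma}\label{lem:X}
There is a symmetric matrix $X$ with $X_{tt'}=0$ for every edge $tt'$, such that $\one\one^\top\preceq X\preceq4T\,I$ and $\tr X\le3L^2$.
\end{lemma}

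\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\emph{Part 1.} Write $X+I$ as the Gram matrix of vectors $v_1,\dots,v_T$, and define
\[
\CAL(r,y)=\frac1{T^2}\E_{s\sim Q(r)}\Bigl\|\sum_ts_t(y_t-r_t)\,v_t\Bigr\|^2 .
\]
Lemma~\ref{lem:X} and \eqref{eq:atb} give $\atb\le\CAL\le5$. Fix a belief in $\cC(G)$ with marginals $p$. For $t\ne t'$, either $\langle v_t,v_{t'}\rangle=0$ or $\mathrm{Cov}(y_t,y_{t'})=0$. Therefore
\[
\E[\CAL(r,y)]=\frac1{T^2}\E_{s\sim Q(r)}\Bigl\|\sum_ts_t(p_t-r_t)\,v_t\Bigr\|^2+\frac1{T^2}\sum_t\|v_t\|^2p_t(1-p_t).
\]
The first term is zero at $r=p$ and is at least $\atb(r,p)+\|r-p\|^2/T^2$. The second does not depend on $r$ and is at most $(3L^2+T)/(4T^2)\le L^2/T^2$. This proves strict truthfulness and the error bound, which gives completeness. Soundness and the resolution follow from Proposition~\ref{prop:atb}, since $\frac29\cdot7^2\ge10$.

\emph{Part 2.} Let $(u_t)$ attain $L$. Let $\mathbf g$ be a standard Gaussian vector and set $\xi_t=\sign\langle u_t,\mathbf g\rangle$. Gaussian projections onto orthogonal subspaces are independent, so the law of $(\one+\xi)/2$ belongs to $\cD(G)$. Its central moments are $2^{-|B|}\E[\xi^B]$. Thus every nonempty $B$ with $\E[\xi^B]\ne0$ is dependent, and Corollary~\ref{cor:witness} applies to $\xi$.

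Let $Z=S(\xi)$. As vectors in $L^2$ of the probability space, the $\xi_t$ form an orthonormal representation of $G$. Hence $\E[Z^2]\le L(G)^2$. The variable $N=\langle\sum_tu_t,\mathbf g\rangle/L$ is standard normal, and $\E[ZN]=\sqrt{2/\pi}\,L$. Split this expectation according to the event $\mathcal E=\{|Z|\ge L/20\}$. H\"older's inequality gives
\[
\sqrt{2/\pi}\,L\le\frac L{20}\E|N|+\E[Z^2]^{1/2}\E[N^4]^{1/4}\Pr[\mathcal E]^{1/4}\le\frac L{20}\sqrt{2/\pi}+L\,(3\Pr[\mathcal E])^{1/4}.
\]
So $\Pr[\mathcal E]\ge\frac4{3\pi^2}(0.95)^4>\frac1{10}$. Corollary~\ref{cor:witness} now forces $32\varepsilon T\ge L/20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:X}]
Call a symmetric matrix $X$ \emph{feasible} if it vanishes on edges and $X\succeq\one\one^\top$. By definition, $L^2$ is the maximum of $\one^\top\Sigma\one$ over matrices $\Sigma\succeq0$ that have unit diagonal and vanish on non-edges. The dual program minimizes $\tr X$ over feasible $X$. The two programs are strictly feasible, at $I$ and $(T+1)I$ respectively. By strong duality, some feasible $X^*$ has trace $L^2$. It remains to control the largest eigenvalue.

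We use a mixing operation, which is a form of the convexity of the theta body \cite{GLS}. Let $X$ be feasible. Let $X'\succeq bb^\top$ vanish on edges and have positive diagonal, and let $0<\eta<1$. We claim that there is a feasible $X''$ with
\begin{equation}\label{eq:mix}
\frac1{X''_{tt}}=a_t:=\frac{1-\eta}{X_{tt}}+\frac{\eta\,b_t^2}{X'_{tt}} .
\end{equation}
Take diagonal matrices with entries $D_t=(1-\eta)/(a_tX_{tt})$ and $D'_t=\eta b_t/(a_tX'_{tt})$, and set
\[
X''=\frac{DXD}{1-\eta}+\frac{D'X'D'}{\eta}.
\]
This matrix vanishes on edges and has the claimed diagonal. Since $D_t+b_tD'_t=1$, the Cauchy--Schwarz inequality gives, for every $w\in\R^T$,
\[
w^\top X''w\ge\frac{(\sum_tD_tw_t)^2}{1-\eta}+\frac{(\sum_tb_tD'_tw_t)^2}{\eta}\ge S(w)^2 .
\]
So $X''$ is feasible.

Now choose a feasible $X$ that minimizes $\Psi(X)=\tr X/L^2+\frac1T\sum_t\ln X_{tt}$. Feasible matrices have $X_{tt}\ge1$, so the sublevel sets are compact and a minimizer exists.

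First apply \eqref{eq:mix} with $X'=X^*$, $b=\one$ and $\eta=\frac12$. Then $X''_{tt}\le2\min(X_{tt},X^*_{tt})$. The inequality $\Psi(X)\le\Psi(X'')$ gives $\tr X/L^2\le2+\ln2\le3$.

Next let $\Lambda$ be the largest eigenvalue of $X$, and let $b$ be a corresponding eigenvector with $\|b\|^2=\Lambda$. Then $X\succeq bb^\top$. Applying \eqref{eq:mix} with $X'=X$ gives $X''_{tt}=X_{tt}/(1-\eta+\eta b_t^2)$. By minimality, the right derivative of $\Psi(X'')$ at $\eta=0$ is nonnegative. This says that $\sum_t\omega_t(1-b_t^2)\ge0$, where $\omega_t=X_{tt}/L^2+1/T$. Therefore
\[
\frac\Lambda T\le\sum_t\omega_tb_t^2\le\sum_t\omega_t\le4 .\qedhere
\]
\end{proof}

\end{document}
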